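\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{A short proof of selection consistency for $\varepsilon$-admissible
subsets via the geometry of fitted values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Williams and Hannig showed that their generalized fiducial distribution over
$\varepsilon$-admissible subsets of covariates concentrates on the true linear
model, even when the number of covariates is nearly exponential in the sample
size. We give a short, self-contained proof of this theorem under its original
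conditions. The weight of a model is written as an integral of $\|y-v\|^{-n}$
over its admissible fitted values $v$. For every false model, too small or too
large, these values avoid a ball around the true mean, so one elementary
estimate covers all false models. The only probabilistic step is a bound on the
noise vector by the inequalities of Markov and Chebyshev. The argument also
gives a finite-sample bound.
\end{abstract}

\section{Introduction}

A natural way to show that a posterior-like distribution finds the true model is
to show that no other model comes close to the true mean. In ordinary subset
selection this cannot work, because every superset of the true model reproduces
the mean exactly. The $\varepsilon$-admissible subsets procedure of \citet{WH}
is different, since it discards coefficient vectors whose fit can be imitated
with fewer covariates. The main result of that paper, its Theorem 3.9, states
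that the generalized fiducial probability of the true model tends to one. We
show that for this procedure the natural approach does work.

The original proof starts from a closed form for the model probabilities, whose
main factors are a gamma function, a power of the residual sum of squares, and
the probability of admissibility under a multivariate $t$ distribution. These
factors are controlled separately. That requires a tail bound for the $t$
distribution, another for the least squares estimator, two theorems on the
probability of admissibility, upper and lower bounds on ratios of gamma
functions, and a long lemma on ratios of residual sums of squares with different
arguments for small and large models.

Related work also proceeds from closed forms. \citet{Lai} study an earlier,
penalized fiducial distribution. \citet{WXH} carry $\varepsilon$-admissibility
over to vector autoregressions and retain the two stages of concentration around
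the least squares estimator and its mean. \citet{KW} treat multivariate
responses, using concentration bounds for ratios of determinants. We know of no
earlier simplification of the proof for the linear model.

Our starting point is visible in a small example. Take two orthonormal
covariates and the true mean $\mu=b\,x^{(1)}$, with $|b|>\sqrt{2\varepsilon}$.
Here a coefficient vector is admissible exactly when all its entries have
magnitude at least $\sqrt{2\varepsilon}$. The admissible fitted values of the
model $\{1\}$ include an interval around $\mu$. Those of $\{2\}$ are at distance
at least $|b|$ from $\mu$, and those of $\{1,2\}$ are at distance at least
$\sqrt{2\varepsilon}$. Thus admissibility turns the overfitted model into a
misspecified one.

The same picture holds for any design satisfying the conditions of \citet{WH}.
We therefore leave the integral defining each model probability unevaluated. We
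bound it above, away from $\mu$, for the false models, and below, near $\mu$,
for the true model. No gamma functions or $t$ tails appear, and the residual
sums of squares of two models are never compared.

This division of labor is the classical one of Bayesian consistency theory
\citep{Schwartz,GGV}, as is the use of Jensen's inequality for the lower bound.
\citet{GLV} use distance from the truth to rule out small models. Direct
versions of the method for regression, without tests, are given by \citet{CSV}
and \citet{GVZ}. The last paper is the closest in technique, since it too
integrates over column spaces and controls the noise uniformly over them. In
those regression results a prior penalty removes the large models. Here they are
removed by Lemma~\ref{separation}, which recasts triangle inequalities used by
\citet{WH} as a statement about sets. Our contribution is this reduction and the
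resulting proof. No lemma or theorem from any of these papers is assumed.

Section~\ref{method} defines the procedure and rewrites its weights.
Section~\ref{theory} states the conditions and results, and
Section~\ref{conclusion} comments on their scope. All proofs are in
Appendix~\ref{proofs}. Numbered references to \citet{WH} follow the arXiv
version.

\section{Methodology}\label{method}

Let $X$ be a nonrandom $n\times p$ matrix with columns of unit length, where
$p\ge2$, and let $X_M$ consist of the columns indexed by
$M\subset\{1,\dots,p\}$. The data are
\[
Y=\mu+U,\qquad \mu=X_{M_o}\beta^0_{M_o},\qquad U\sim \mathrm N_n(0,\sigma^2I_n),
\]
where the true model $M_o$ has size $s\ge1$ and $\sigma>0$ is fixed. Write $P_y$
for the law of $Y$ and $\|\cdot\|$ for the Euclidean norm. Limits are taken as
$n\to\infty$, and $p$, $X$, $M_o$ and $\beta^0_{M_o}$ may depend on $n$. In
particular, $p$ may be bounded or divergent.

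Let $V_M$ be the column space of $X_M$ and $H_M$ the orthogonal projection onto
it. For an observation $y$ put
\begin{align*}
\RSS_M&=\|y-H_My\|^2, & \widehat\sigma_M^2&=\RSS_M/(n-|M|),\\
\Delta_M&=\|\mu-H_M\mu\|^2, & \Lambda_M&=\operatorname{tr}(X'H_MX).
\end{align*}
Thus $\sqrt{\Lambda_M}$ is the Frobenius norm of $X'H_M$. Each model has a
tolerance $\varepsilon_M>0$, which may depend on $n$, $p$ and $y$.

\begin{definition}[\citealp{WH}]
For $v\in\R^n$ let
\[
g_M(v)=\min_{b\in\R^p,\ \|b\|_0\le|M|-1}\|X'(v-Xb)\|,
\]
where $\|b\|_0$ counts the nonzero entries of $b$, and set
\[
A_M=\big\{v\in V_M: g_M(v)\ge\sqrt{2\varepsilon_M}\big\}.
\]
A vector $\beta_M$ is $\varepsilon$-admissible when $X_M\beta_M\in A_M$. The
indicator of this property is $h(\beta_M)$.
\end{definition}

The generalized fiducial probability of $M$ is defined, up to a factor common to
all models, by
\begin{equation}\label{definition}
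r(M|y)\propto\det(X_M'X_M)^{1/2}\,\RSS_M^{1/2}
\int_{\R^{|M|}}\int_0^\infty h(\beta_M)\,\tau^{-n-1}
e^{-\|y-X_M\beta_M\|^2/(2\tau^2)}\,d\tau\,d\beta_M .
\end{equation}
Evaluating this integral gives the closed form in equation (6) of \citet{WH},
which we do not need.

Fix $\alpha\in(0,1)$. If $X_M$ has dependent columns, then $g_M$ vanishes on
$V_M$ and $r(M|y)=0$. From now on, therefore, $M$ ranges over
\[
\cM=\{M: 1\le|M|\le n^\alpha,\ X_M\text{ has full column rank}\}.
\]

\subsection{Remarks on the model weights}

By scaling, $\int_0^\infty\tau^{-n-1}e^{-t^2/(2\tau^2)}d\tau=c_nt^{-n}$ for
$t>0$, with $c_n$ depending only on $n$. The substitution $v=X_M\beta_M$ turns
$\det(X_M'X_M)^{1/2}d\beta_M$ into Lebesgue measure $dv$ on $V_M$. After
multiplication by $\|U\|^{n-1}/c_n$, which is the same for all models,
\eqref{definition} becomes
\begin{equation}\label{weight}
r(M|Y)\propto W_M:=\frac{\RSS_M^{1/2}}{\|U\|}
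\int_{A_M}\left(\frac{\|U\|}{\|Y-v\|}\right)^{n}dv .
\end{equation}
These weights are almost surely finite, because $|M|<n$ and $Y\notin V_M$.

\section{Theoretical results}\label{theory}

\subsection{Discussion of the conditions}

The following are the four conditions of \citet{WH}, with the same numbers and
constants. The first two make the true model identifiable.

\begin{condition}\label{c1}
For large $n$, $\ g_{M_o}(\mu)^2\ge18\,\varepsilon_{M_o}$.
\end{condition}

\begin{condition}\label{c2}
Let $\Delta=\min\{\Delta_M:M\ne M_o,\ |M|\le s\}$. Then
$\Delta/(s\log p)\to\infty$ and $\liminf n^{1-\alpha}/\log p>2$. Moreover, for
some fixed $\gamma>0$ and large $n$,
\[
s\le(\log n)^\gamma,\qquad \log p<\frac{n-s-1}{4(\log n)^\gamma}.
\]
\end{condition}

The other two calibrate the tolerance.

\begin{condition}\label{c3}
For large $n$ and all $M$ with $|M|>s$,
\[
\frac92\min_{j\in M}\|X'(H_M-H_{M\setminus\{j\}})\mu\|^2<\varepsilon_M .
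\]
\end{condition}

\begin{condition}\label{c4}
Put $t_M=\varepsilon_M/(18\Lambda_M\widehat\sigma_M^2)$,
$D_1=\frac12\log\frac{6\pi}{1-(n^\alpha+2)/n}$, and
\[
\varphi_M=4e^2n^\alpha+\big(D_1+(1+4e^2)\log p\big)|M|
+\log\frac{|M|}{1-(n-|M|)^{-1}} .
\]
Then $\min_M(t_M+D_1s-\varphi_M)/\log n\to\infty$, and $t_M<(n-|M|)/4$ for all
$M$.
\end{condition}

Both $\widehat\sigma_M$ and $\varepsilon_M$ can be random. We ask only that the
inequalities involving them hold, for all the stated $M$ together, with
$P_y$-probability tending to one, and that the limit in Condition~\ref{c4} hold
in probability. This covers the sure and almost sure readings as well.
Conditions~\ref{c1} and~\ref{c2} give $M_o\in\cM$ for large $n$, which we assume
throughout.

Only a small part of Conditions~\ref{c2} and~\ref{c4} is needed. For a nonrandom
$a>0$, define
\[
\ell_M=a+|M|\log p .
\]
In the proof of Theorem~\ref{main} we choose $a$, with $a/s\to\infty$, so that
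these two conditions imply
\begin{align}
\ell_M&\le n/16 &&\text{for all } M,\label{size}\\
\Delta_M&\ge64\sigma^2\ell_M &&\text{for } M\ne M_o\text{ with }|M|\le s,
\label{small}\\
\varepsilon_M&\ge288\Lambda_M\widehat\sigma_M^2\ell_M &&\text{for } |M|\ge s.
\label{large}
\end{align}

\subsection{Main result}

The first lemma contains all the probability in the argument. Let $\Pi_M$ be the
orthogonal projection onto $V_M+\R\mu$.

\begin{lemma}\label{noise}
With $P_y$-probability at least $1-8/n-5e^{-a}$,
\begin{equation}\label{event}
\tfrac12n\sigma^2\le\|U\|^2\le2n\sigma^2
\qquad\text{and}\qquad
\|\Pi_MU\|^2\le4\sigma^2\ell_M\quad\text{for all }M .
\end{equation}
\end{lemma}

Call an outcome of $Y$ \emph{regular} if \eqref{size}--\eqref{event} and the
inequalities of Conditions~\ref{c1} and~\ref{c3} hold for it. The next two
results are deterministic statements about regular outcomes. The first locates
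the admissible fitted values relative to the sets
\[
B_M=\big\{v\in V_M:\|v-\mu\|<8\sigma\sqrt{\ell_M}\big\}.
\]

\begin{lemma}\label{separation}
For a regular outcome, $\RSS_M\ge n\sigma^2/4$ for all $M$, and
\[
B_{M_o}\subset A_{M_o},\qquad
A_M\cap B_M=\emptyset\quad\text{for all }M\ne M_o .
\]
\end{lemma}

After this lemma there is no need to distinguish small false models from large
ones.

\begin{theorem}\label{bounds}
For a regular outcome and any $M\ne M_o$ of size $k$,
\[
W_M\le(4\pi\sigma\sqrt k)^k\,e^{-\ell_M},
\qquad\text{whereas}\qquad
W_{M_o}\ge\tfrac13\sigma^se^{-s/12}.
\]
\end{theorem}

Summing over the false models gives the consistency theorem.

\begin{theorem}[{\citealp[Theorem 3.9]{WH}}]\label{main}
Under Conditions~\ref{c1}--\ref{c4},
\[
\frac{r(M_o|Y)}{\sum_{1\le|M|\le n^\alpha}r(M|Y)}\overset{P_y}{\longrightarrow}1
\]
as $n\to\infty$, whether or not $p\to\infty$.
\end{theorem}

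\section{Concluding remarks}\label{conclusion}

The proof gives somewhat more than Theorem~\ref{main}. Inequality~\eqref{odds}
below bounds the fiducial odds against $M_o$ for every regular outcome at a
finite sample size. Neither this bound nor Lemma~\ref{noise} uses the cutoff
$n^\alpha$. Both hold for any nonrandom family of nonempty full-rank models that
contains $M_o$ and satisfies \eqref{size}, which permits model sizes of order
$n/\log p$. The sparsity assumption $s\le(\log n)^\gamma$ enters only through
$s=o(n^\alpha)$.

Two details differ from the original treatment. First, the probability bound in
Lemma A.1 of \citet{WH} is informative only when $\Delta$ is at least of order
$(\log n)^\gamma\log p$. The proof here needs only
$\Delta/(s\log p)\to\infty$, as Condition~\ref{c2} states. Second, we do not
normalize $\sigma$ to one, because rescaling the data and tolerances changes the
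weights by factors that depend on $|M|$. The effect of $\sigma$ is explicit in
\eqref{odds}.

\appendix
\section{Proofs}\label{proofs}

There are at most $p^k/k!$ models of size $k$. Hence, for any nonnegative
sequence $(f_k)$,
\begin{equation}\label{count}
\sum_Mf_{|M|}\,e^{-\ell_M}\le e^{-a}\sum_{k\ge1}\frac{f_k}{k!}.
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{noise}.}
The variable $\|U\|^2/\sigma^2$ has mean $n$ and variance $2n$. By Chebyshev's
inequality, the first part of \eqref{event} fails with probability at most
$8/n$. Next, $\|\Pi_MU\|^2/\sigma^2$ is $\chi^2_d$ with $d\le|M|+1$, and
$\mathrm E\,e^{\chi^2_d/4}=2^{d/2}$. By Markov's inequality and \eqref{count},
the second part fails with probability at most
\[
\sum_M2^{(|M|+1)/2}e^{-\ell_M}\le\sqrt2\,(e^{\sqrt2}-1)\,e^{-a}\le5e^{-a}.
\tag*{$\blacksquare$}
\]

\medskip\noindent\textbf{Proof of Lemma~\ref{separation}.}
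The range of $\Pi_M$ contains $V_M$ and $\mu$, so \eqref{event} and \eqref{size}
give
\[
\RSS_M\ge\|Y-\Pi_MY\|^2=\|U\|^2-\|\Pi_MU\|^2\ge n\sigma^2/4 .
\]
If $M\ne M_o$ and $|M|\le s$, then $B_M$ is empty by \eqref{small}.

In the remaining cases $|M|\ge s$. Since $\widehat\sigma_M^2\ge\sigma^2/4$,
\eqref{large} yields $\sqrt{2\varepsilon_M}\ge12\sigma\sqrt{\Lambda_M\ell_M}$.
Let $v\in B_M$. Then $v-H_M\mu=H_M(v-\mu)$, and by the triangle inequality
\begin{equation}\label{lipschitz}
|g_M(v)-g_M(H_M\mu)|\le\|X'H_M(v-\mu)\|\le\sqrt{\Lambda_M}\,\|v-\mu\|
\le\tfrac23\sqrt{2\varepsilon_M}.
\end{equation}
If $M=M_o$, then $H_M\mu=\mu$, and Condition~\ref{c1} says that
$g_M(\mu)\ge3\sqrt{2\varepsilon_M}$. So $v\in A_M$ by \eqref{lipschitz}. If
$|M|>s$, then Condition~\ref{c3} gives
$g_M(H_M\mu)<\frac13\sqrt{2\varepsilon_M}$, because each
$H_{M\setminus\{j\}}\mu$ is of the form $Xb$ with $\|b\|_0\le|M|-1$. So
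$v\notin A_M$ by \eqref{lipschitz}. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{bounds}.}
\emph{Upper bound.} Let $v\in A_M$. By Lemma~\ref{separation} and \eqref{event},
\[
\|v-\mu\|\ge8\sigma\sqrt{\ell_M}\ge4\|\Pi_MU\|.
\]
As $v-\mu$ lies in the range of $\Pi_M$, the Cauchy--Schwarz inequality gives
\[
\|Y-v\|^2=\|U\|^2-2(v-\mu)'\Pi_MU+\|v-\mu\|^2\ge\|U\|^2+\tfrac12\|v-\mu\|^2 .
\]
Using $\|U\|^2\le2n\sigma^2$, we obtain
\[
\frac{\|Y-v\|^2}{\|U\|^2}\ge q(v):=1+\frac{\|v-\mu\|^2}{4n\sigma^2}.
\]
Also $\RSS_M^{1/2}\le\|Y-v\|$, and \eqref{size} implies
$n\ge16k\log2\ge4k\ge4$. Therefore \eqref{weight} gives
\[
W_M\le\int_{A_M}q^{-(n-1)/2}\,dv
\le\sup_{A_M}q^{-n/8}\cdot\int_{V_M}q^{-n/4}\,dv .
\]
On $A_M$ we have $q\ge1+16\ell_M/n\ge e^{8\ell_M/n}$, by \eqref{size} and the
inequality $1+x\ge e^{x/2}$ on $[0,1]$. So the supremum is at most
$e^{-\ell_M}$.

For the integral, take orthonormal coordinates $x_1,\dots,x_k$ on $V_M$ with
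origin $H_M\mu$. Then $\|v-\mu\|\ge|x_i|$, and Bernoulli's inequality gives
$q^{n/(4k)}\ge1+x_i^2/(16k\sigma^2)$ for each $i$. Multiplying these $k$
inequalities,
\[
\int_{V_M}q^{-n/4}\,dv
\le\left(\int_\R\frac{dx}{1+x^2/(16k\sigma^2)}\right)^k=(4\pi\sigma\sqrt k)^k .
\]

\emph{Lower bound.} Let $Q$ be an $s$-dimensional cube in $V_{M_o}$ with center
$\mu$ and side $\sigma$. Its points are within $\sigma\sqrt s/2$ of $\mu$, and
$\ell_{M_o}\ge s\log2$. So $Q\subset B_{M_o}\subset A_{M_o}$ by
Lemma~\ref{separation}. By symmetry, the average of $\|Y-v\|^2/\|U\|^2$ over $Q$
equals $1+s\sigma^2/(12\|U\|^2)$, which is at most $1+s/(6n)$. Moreover
$\RSS_{M_o}/\|U\|^2\ge1/8$. Jensen's inequality for the convex decreasing
function $x\mapsto x^{-n/2}$ now gives
\[
W_{M_o}\ge\frac{\sigma^s}{\sqrt8}\Big(1+\frac s{6n}\Big)^{-n/2}
\ge\tfrac13\sigma^se^{-s/12}.
\tag*{$\blacksquare$}
\]

\medskip\noindent\textbf{Proof of Theorem~\ref{main}.}
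Take $a=\min\{n^\alpha,\ \Delta/(128\sigma^2)\}$. By Condition~\ref{c2},
$a/s\to\infty$, and $s\log p\le\Delta/(128\sigma^2)$ for large $n$. The latter
gives \eqref{small}.

For large $n$, both $D_1$ and the last term of $\varphi_M$ are positive. So by
Condition~\ref{c4}, with probability tending to one, all $M$ with $|M|\ge s$
satisfy
\[
16\ell_M\le4e^2(n^\alpha+|M|\log p)\le\varphi_M-D_1s\le t_M<n/4 .
\]
This gives \eqref{large}. It also gives \eqref{size}, since
$\ell_M\le\ell_{M_o}$ when $|M|<s$. Together with Conditions~\ref{c1}
and~\ref{c3} and Lemma~\ref{noise}, this shows that $Y$ is regular with
probability tending to one.

For a regular outcome, \eqref{weight}, Theorem~\ref{bounds} and \eqref{count}
yield
\begin{equation}\label{odds}
\sum_{M\ne M_o}\frac{r(M|Y)}{r(M_o|Y)}\le C_\sigma\,\sigma^{-s}e^{s/12-a},
\qquad C_\sigma=3\sum_{k\ge1}\frac{(4\pi\sigma\sqrt k)^k}{k!}.
\end{equation}
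The constant $C_\sigma$ depends only on $\sigma$ and is finite because
$k!\ge(k/e)^k$. Since $s\ge1$ and $a/s\to\infty$, the bound in \eqref{odds}
tends to zero. The ratio in the theorem is the reciprocal of one plus the left
side of \eqref{odds}, so it tends to one in probability. \hfill$\blacksquare$

\end{document}
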